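# Learning overlapping languages in groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner receives one text for the union of $n$ languages and must describe them in at least $m$ groups, each containing at most $r$ languages. Jain and Kinber compared these tasks for classes of disjoint languages and found that the comparison is governed by the difference $n-m$. They asked what happens when the languages may overlap, either arbitrarily or in finite sets. We answer both questions by determining all inclusions between the criteria, for all values of the parameters and for both explanatory and behaviourally correct learning. In neither setting does the difference $n-m$ decide the inclusions. We then study explanatory learning of infinite languages with finite intersections, allowing finitely many languages to be removed from the class. Where disjointness would guarantee $\mu$ groups for inputs of a smaller size $n'$, the best guarantee is $\max(0,\mu-n'/\mu)+o(\mu)$. For a wide range of parameters we determine it up to an additive constant of 3.

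*Keywords:* Inductive inference; Learning in the limit; Unions of languages; Almost disjoint classes

## 1. Introduction

A listener exposed to several dialects may be able to sort them into a few families without being able to describe each dialect. Suppose the listener can always sort six dialects into three families. One would expect that five dialects can then be sorted into two: add a familiar sixth dialect, sort, and remove it again. The last step is doubtful if the dialects have expressions in common, since an expression of the added dialect may or may not belong to the rest of its family. In this paper we determine how much of this argument survives when the concepts overlap.

We work in Gold's model of identification in the limit [3] and in its behaviourally correct variant [2,8]. Wright [10] studied the identification of unions of languages. Jain, Ng and Tay [6] compared naming a union with naming its members.

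The work closest to ours is that of Jain and Kinber [4], who introduced the criterion $[m,n]\mathbf{MultEx}$ of learning $n$ languages in at least $m$ groups. For $2\le m'\le n'<n$, their Theorem 7 and Corollary 12 show that, on classes of disjoint languages, $[m,n]\mathbf{MultEx}$ implies $[m',n']\mathbf{MultEx}$ exactly when
$$n-m\le n'-m'.$$
For such classes they also characterized the effect of a bound $r$ on the size of the groups. The difference $n-m$ reappears in their work on automatic classes [5]. The concluding section of [4] asks for the corresponding theory when disjointness is dropped or is weakened to finiteness of intersections. We know of no later solution.

Our main result (**Theorem 11**) gives all inclusions between the criteria with parameters $(m,r,n)$ and $(m',r',n')$ in both settings. Call a criterion *fine* if it requires every language to be named, and *coarse* if it accepts one grammar for the whole union. For infinite classes and $n'<n$, the result is as follows. With arbitrary overlaps, the first criterion implies the second exactly when the first is fine. With finite overlaps, it does so exactly when the first is fine or the second is coarse.

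We then turn to explanatory learning of infinite languages with finite intersections. For $2\le m'\le n'<n$, the exact condition becomes $n-m\le\min(1,n'-m')$ (**Theorem 17**). If finitely many languages may be removed from the class, more of the disjoint theory survives. Instead of the $\mu=m-(n-n')$ groups guaranteed by disjointness, one obtains about $\mu-n'/\mu$ groups, and this is optimal (**Theorems 14 and 19, Corollary 22**). For example, learning 7 languages in 3 groups then implies learning 6 in 2 groups, but learning 26 in 3 groups does not imply learning 25 in 2.

We use two ideas from [4] throughout. The simulations add known languages to the input, and the diagonalizations code earlier choices into later languages.

## 2. Notations and preliminaries

We follow [9] for recursion theory. $N$ is the set of natural numbers, $W_i$ is the language generated by grammar $i$ in an acceptable numbering, and $\mathcal E$ is the class of all r.e. languages. Finite tuples of all lengths are coded one-to-one by $\langle\cdots\rangle$. The cardinality of $S$ is $|S|$. A subclass of $\mathcal L$ is *cofinite* if it omits only finitely many members of $\mathcal L$.

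We consider three collections of subclasses of $\mathcal E$. A class is in **DisjClass** if its members are pairwise disjoint, and in **FinInt** if their pairwise intersections are finite. It is in **AlmDisj** if it is in **FinInt** and all its members are infinite.

A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numbers, $\mathrm{content}(T)$, is $L$. Its initial segment of length $t$ is $T[t]$. A *learner* is a computable map from finite sequences to $N$. We fix a list $\mathbf M_0,\mathbf M_1,\ldots$ in which every learner occurs infinitely often. The list need not be effective.

**Definition 1** ([2,3,8]). $\mathbf M$ **TxtBc**-identifies $L$ if, for every text $T$ for $L$, we have $W_{\mathbf M(T[t])}=L$ for almost all $t$. It **TxtEx**-identifies $L$ if, in addition, $\mathbf M(T[t])$ converges on each such text. **TxtBc** and **TxtEx** also denote the collections of classes so identified by a single learner.

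We use the standard facts that every finite class is in **TxtEx** and that $\mathcal E\notin\mathbf{TxtBc}$.

A condition on a text $T$ and a number $c$ is $\Sigma_2$ if it has the form $\exists x\,\forall y\,\theta(T,c,x,y)$, where $\theta$ is decidable given access to $T$. If some $c$ satisfies such a condition, a learner can converge to one that does, by following the least pair $\langle c,x\rangle$ not yet refuted.

## 3. Learning overlapping languages in groups

An *$n$-input* from $\mathcal L$ is a set of $n$ distinct members of $\mathcal L$. A text for an input is a text for its union. A *hypothesis* is the canonical index of a finite set of grammars. Parameters always satisfy $1\le m\le n$ and $r\ge1$.

**Definition 2** ([4]). (a) A hypothesis consisting of $k$ grammars $i_1,\ldots,i_k$ is *$(m,r)$-correct* for an input if $k\ge m$ and the input has a partition into non-empty groups $G_1,\ldots,G_k$ such that $|G_j|\le r$ and $W_{i_j}=\bigcup G_j$ for all $j$.

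(b) $\mathcal L\in[m,r,n]\mathbf{MultBc}$ if some learner, for every $n$-input from $\mathcal L$ and every text for it, almost always outputs hypotheses that are $(m,r)$-correct for that input. For $[m,r,n]\mathbf{MultEx}$, the hypotheses must also converge.

(c) For $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$, we write $[m,n]\mathbf{MultI}$ for $[m,n,n]\mathbf{MultI}$.

The $k$ grammars are distinct numbers, although they may generate equal sets. By the padding lemma, any list of grammars can be effectively turned into such a hypothesis.

The triple $(m,r,n)$ is *fine* if $m=n$ or $r=1$. It is *coarse* if $m=1$ and $r\ge n$. Clearly,
$$[n,n]\mathbf{MultI}\subseteq[m,r,n]\mathbf{MultI}\subseteq[1,n]\mathbf{MultI}.$$
The first inclusion is an equality for fine triples, and the second for coarse ones. We need two known separations.

**Theorem 3** ([4, Theorems 5 and 6]). *Let $n,n'\ge1$. Each of the following contains a class from* **DisjClass**:

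(a) $[n,n]\mathbf{MultBc}-[1,n']\mathbf{MultEx}$;

(b) $[n,n]\mathbf{MultEx}-[1,n+1]\mathbf{MultBc}$.

These classes are infinite, since a finite class has only finitely many unions.

Our first result says that fine learning passes to smaller inputs, whatever the overlaps are.

**Theorem 4.** *Let $1\le n'<n$ and $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$. Every infinite class in $[n,n]\mathbf{MultI}$ is in $[n',n']\mathbf{MultI}$.*

**Proof.** It suffices to treat $n'=n-1$. Let $\mathbf M$ learn the class $\mathcal L$, and fix distinct $A_0,\ldots,A_n\in\mathcal L$. Let $T$ be a text for an $(n-1)$-input $\mathcal S$ with union $U$.

At most one member of $\mathcal L-\mathcal S$ is a subset of $U$. Otherwise $T$ would be a text for two different $n$-inputs, and no hypothesis lists the members of both. Hence some $A_j$ is not a subset of $U$, and we can find in the limit a pair $(j,x)$ with $x\in A_j-U$.

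Run $\mathbf M$ on $T$ interleaved with a fixed recursive text for $A_j$. Transform each hypothesis with $n$ grammars into one with $n-1$ grammars as follows. The $k$th new grammar dovetails the old ones until one of them generates $x$, and then simulates the $k$th of the others. In a correct hypothesis, only the grammar for $A_j$ generates $x$. The transformation therefore preserves both correctness and convergence. ■

With finite intersections, coarse learning also passes to smaller inputs. The proof uses the voting technique of team learning (see [7]).

**Theorem 5.** *Let $1\le n'<n$ and $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$. Then $\mathbf{FinInt}\cap[1,n]\mathbf{MultI}\subseteq[1,n']\mathbf{MultI}$.*

**Proof.** We may assume that $n'=n-1$, that the class is infinite, and that its learner $\mathbf M$ outputs single grammars. Fix distinct members $A_1,\ldots,A_{3n}$, and let $F$ be the finite set of numbers belonging to at least two of them.

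Given a text $T$ for an $(n-1)$-input with union $U$, run $\mathbf M$, for each $j$, on $T$ interleaved with a recursive text for $A_j$. Call run $j$ *good* if $A_j$ is not in the input. At most $n-1$ runs are not good.

At time $t$, select the $2n$ runs whose latest mind changes are earliest, breaking ties by index. Output a grammar for
$$(F\cap\mathrm{content}(T[t]))\ \cup\ \{x\notin F\mid \text{at least $n+1$ of the selected conjectures generate }x\}.$$
Eventually each good run $j$ outputs only grammars for $U\cup A_j$. From then on, each member of $U$ has at least $n+1$ votes, and each number outside $U\cup F$ has at most $1+(n-1)$ votes. So almost all outputs generate $U$. If $\mathbf I=\mathbf{Ex}$, at least $2n$ runs converge. The selection then stabilizes on convergent runs, and the output converges. ■

We now turn to separations. The first shows that Theorem 4 fails completely as soon as two input languages may share a group.

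**Theorem 6.** *Let $1\le n'<n$. Some infinite class in $[n-1,2,n]\mathbf{MultEx}$ has no cofinite subclass in $[1,n']\mathbf{MultBc}$.*

**Proof.** We choose grammars $g_0,g_1,\ldots$ inductively. Put $c_e=\langle g_0,\ldots,g_{e-1}\rangle$ and $D_e=\{\langle1,f,x\rangle\mid f>e,\ x\in N\}$. Block $e$ of the class consists of the languages
$$
\begin{aligned}
L_{e,0}&=\{\langle0,e,c_e,0\rangle\}\cup D_e\cup\{\langle1,e,x\rangle\mid x\in W_{g_e}\},\\
L_{e,p}&=\{\langle0,e,c_e,p\rangle\}\cup D_e\qquad(1\le p<n').
\end{aligned}
$$
For fixed $c_e$, their union is a fixed recursive set together with a disjoint copy of $W_{g_e}$. Since $\mathcal E\notin\mathbf{TxtBc}$, we can choose $g_e$ so that $\mathbf M_e$ fails on block $e$ as a $[1,n']\mathbf{MultBc}$-learner. A cofinite subclass contains almost all blocks, so it defeats every learner.

On an $n$-input, a learner finds in the limit the $n$ numbers of the form $\langle0,f,c_f,p\rangle$ in the text. Let $e$ be the greatest block number among them. From $c_e$ the learner obtains grammars for all input languages other than $L_{e,0}$. If $L_{e,0}$ is present, the learner groups it with an input language $A$ from an earlier block, which exists because $n>n'$. The union of this group is $A\cup\{\langle0,e,c_e,0\rangle\}$. All other groups are singletons. ■

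The second separation shows that Theorem 5 does not extend to two groups, even for finite languages.

**Theorem 7.** *Let $2\le n'<n$.*

(a) *Some finite class of finite languages is in $[n,n]\mathbf{MultEx}-[2,n']\mathbf{MultBc}$.*

(b) *Some infinite class of finite languages is in $[n-1,2,n]\mathbf{MultEx}-[2,n']\mathbf{MultBc}$.*

**Proof.** Let $t_i=2i$, $x_i=2i+1$ and $X=\{x_i\mid 1\le i<n'\}$. Define
$$E=\{t_0\},\qquad E'=\{t_0\}\cup X,\qquad E_i=\{t_i,x_i\}\ \ (1\le i<n'),\qquad A_k=\{t_k\}\cup X\ \ (k\ge n').$$

(a) The class $\{E,E',E_1,\ldots,E_{n'-1}\}$ has at most one $n$-input, so it is in $[n,n]\mathbf{MultEx}$. The two $n'$-inputs formed by all the $E_i$ and one of $E,E'$ have the same union. Suppose a hypothesis with at least two grammars were correct for both. The grammar generating $t_0$ omits some $t_i$ with $1\le i<n'$. It must then omit $x_i$ for the input containing $E$, and generate $x_i$ for the input containing $E'$. This is a contradiction.

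(b) Add all the $A_k$ to this class. For an $n$-input, the numbers $t_i$ with $i\ge1$ in the text show which $E_i$ and $A_k$ are present. By counting, they also show how many of $E,E'$ are present. This determines the input unless exactly one of $E,E'$ is present. In that case some $A_k$ is present, since $n>n'$. Group it with the unknown language. The union of this group is $A_k\cup\{t_0\}$ in both cases. ■

The next construction is needed here and in Section 4. It puts the coding method of [4, Theorems 7 and 20] into a form in which different blocks may share elements.

**Definition 8.** A *scheme* consists of non-empty finite sets $P$ of *positions* and $\Omega$ of *secrets*, disjoint finite sets $X$ of *shared symbols* and $Y$ of *private symbols*, and sets $V(p,w)\subseteq X\cup Y$ for $p\in P$, $w\in\Omega$. For $S\subseteq P$, put $V(S,w)=\bigcup_{p\in S}V(p,w)$. Call $S$ *stable* if $V(S,w)$ does not depend on $w$. We require $P$ to be stable.

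An *instance* of the scheme is given by a sequence of secrets $w_0,w_1,\ldots$. With $c_e=\langle w_0,\ldots,w_{e-1}\rangle$, it consists of the languages
$$L_{e,p}=\{\langle0,e,c_e,p,j\rangle\mid j\in N\}\cup\{\langle1,x\rangle\mid x\in V(p,w_e)\cap X\}\cup\{\langle2,e,y\rangle\mid y\in V(p,w_e)\cap Y\}$$
for $e\in N$ and $p\in P$. The languages with first index $e$ form *block $e$*.

Every instance is an infinite class in **AlmDisj**. Consider an input from an instance. Let $e$ be the greatest block that it meets, and let $I$ be the set of its positions in that block. We identify these positions with their languages, and call the other input languages *lower*.

The *view* of the input consists of $e$, $c_e$, $I$, the index pairs of the lower languages, and the set of those shared symbols and private symbols of block $e$ that occur in the union. A secret is *possible* if substituting it for $w_e$ leaves the view unchanged. A group is *determined* if its union is the same for all possible secrets. In particular, single lower languages and stable subsets of $I$ are determined.

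**Proposition 9.** *Consider a scheme with $|P|=n'$.*

(a) *If every $n$-input from an instance has a partition into at least $m$ determined groups of size at most $r$, then the instance is in $[m,r,n]\mathbf{MultEx}$.*

(b) *If $P$ has no partition into at least $m'$ stable sets of size at most $r'$, then some instance has no cofinite subclass in $[m',r',n']\mathbf{MultBc}$.*

**Proof.** (a) The view is a finite object that can be found in the limit from the text. The view and a secret specify all input languages, and only explicit finite parts of them depend on the secret. So the possible secrets and the determined groups are computable from the view. Take the first suitable partition, and output grammars for its unions under the first possible secret. They are correct because $w_e$ is possible.

(b) Given $w_0,\ldots,w_{e-1}$, fix a text for the union of block $e$. This union does not depend on $w_e$. Suppose a hypothesis were $(m',r')$-correct for the block under every choice of $w_e$. The elements $\langle0,e,c_e,p,0\rangle$ would force the same partition of $P$ for all choices, and its parts would be stable. So no such hypothesis exists.

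As $\Omega$ is finite, some secret makes infinitely many outputs of $\mathbf M_e$ on the text incorrect. Choose it as $w_e$. Every cofinite subclass contains almost all blocks, and so defeats every learner. ■

A first application is a variant of the construction in [4, Theorem 20(b)].

**Proposition 10.** *Let $a_1,\ldots,a_k$ be positive integers with sum $n'\le n$ and maximum $r$. Suppose $k<m'$ or $r>r'$. Then some infinite class in $\mathbf{AlmDisj}\cap[k+n-n',r,n]\mathbf{MultEx}$ has no cofinite subclass in $[m',r',n']\mathbf{MultBc}$.*

**Proof.** Let $P$ be the disjoint union of sets $P_i$ of sizes $a_i$. Put $\Omega=P_1\times\cdots\times P_k$, $X=\emptyset$, $Y=\{1,\ldots,k\}$ and $V(p,w)=\{i\mid w(i)=p\}$. The stable sets are the unions of sets $P_i$, so Proposition 9(b) applies.

In an $n$-input, each non-empty $I\cap P_i$ is determined, because it contains the symbol $i$ exactly when the view does. At most $n'-|I|$ of the sets $I\cap P_i$ are empty. Together with the $n-|I|$ lower languages, we obtain at least $k+n-n'$ determined groups of size at most $r$. ■

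We can now give the complete comparison.

**Theorem 11.** *Let $\mathbf I,\mathbf I'\in\{\mathbf{Ex},\mathbf{Bc}\}$, and let $\mathbf C$ be one of the four collections in the table below. Then*
$$\mathbf C\cap[m,r,n]\mathbf{MultI}\subseteq[m',r',n']\mathbf{MultI}'$$
*if and only if $(\mathbf I,\mathbf I')\ne(\mathbf{Bc},\mathbf{Ex})$ and one of the following holds:*

(i) *$n'=n$, $m'\le\max(m,\lceil n/r\rceil)$ and $r'\ge\min(r,n-m+1)$;*

(ii) *$n'<n$, and the condition listed for $\mathbf C$ is satisfied.*

| $\mathbf C$ | Condition |
|---|---|
| all classes | $(m,r,n)$ is fine and $(m',r',n')$ is coarse |
| infinite classes | $(m,r,n)$ is fine |
| **FinInt** | $(m',r',n')$ is coarse |
| infinite classes in **FinInt** | $(m,r,n)$ is fine or $(m',r',n')$ is coarse |

**Proof.** The classes in Theorem 3 and Proposition 10 belong to all four collections. Theorem 3(a) excludes $(\mathbf I,\mathbf I')=(\mathbf{Bc},\mathbf{Ex})$. For the other pairs, it suffices to prove the inclusions with $\mathbf I=\mathbf I'$ and the separations with $(\mathbf I,\mathbf I')=(\mathbf{Ex},\mathbf{Bc})$.

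*Case 1: $n'>n$.* The class of Theorem 3(b) is not in $[1,n']\mathbf{MultBc}$. This is immediate for $n'=n+1$ and follows from Theorem 5 for larger $n'$. So the inclusion fails.

*Case 2: $n'=n$.* Consider the partitions of $n$ into at least $m$ parts of size at most $r$. The least number of parts among them is $\max(m,\lceil n/r\rceil)$, and the greatest part is $\min(r,n-m+1)$. If (i) holds, every $(m,r)$-correct hypothesis is therefore $(m',r')$-correct. Otherwise one of these partitions has fewer than $m'$ parts or a part greater than $r'$, and Proposition 10 gives a separation.

*Case 3: $n'<n$.* The conditions in the last three rows are sufficient by Theorems 4 and 5. For the first row, use Theorem 4 and the fact that finite classes satisfy every coarse criterion.

For necessity, note that if $(m,r,n)$ is not fine, then $[n-1,2,n]\mathbf{MultEx}\subseteq[m,r,n]\mathbf{MultEx}$. If $(m',r',n')$ is not coarse, then $n'\ge2$ and $[m',r',n']\mathbf{MultBc}\subseteq[2,n']\mathbf{MultBc}$. Thus Theorem 6 makes fineness necessary in the first two rows. Theorem 7(a) makes coarseness necessary in the first and third rows. Theorem 7(b) makes at least one of the two necessary in the fourth row. ■

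## 4. Some extensions: almost disjoint classes

The failure in Theorem 7 is caused by a few exceptional finite languages. We now ask what remains if all languages are infinite and finitely many of them may be removed.

**Definition 12.** For $1\le n'<n$, let $\kappa(m,n,n')$ be the greatest $m'\le n'$ such that every class in $\mathbf{AlmDisj}\cap[m,n]\mathbf{MultEx}$ has a cofinite subclass in $[m',n']\mathbf{MultEx}$.

Throughout this section, put
$$d=n-n',\qquad \mu=m-d,\qquad h=\lfloor(n'-1)/\mu\rfloor\quad(\text{when }\mu\ge1).$$
Theorem 5 and Proposition 10, the latter with $k=\max(1,\mu)$, give
$$1\le\kappa(m,n,n')\le\max(1,\mu).\tag{1}$$

Our simulation needs auxiliary languages whose common elements lie inside a given input language. The following compactness argument shows that finitely many auxiliary languages suffice.

**Proposition 13.** *Let $\mathcal L\in\mathbf{FinInt}$ be infinite, and let $t\ge3$. For finite $\mathcal A\subseteq\mathcal L$, let $Z(\mathcal A)$ be the finite set of numbers belonging to at least three members of $\mathcal A$. There are finitely many $t$-element subclasses $\mathcal A_1,\ldots,\mathcal A_k$ such that almost every $L\in\mathcal L$ contains some $Z(\mathcal A_j)$.*

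**Proof.** List all $t$-element subclasses as $\mathcal A_1,\mathcal A_2,\ldots$. If the statement fails, we can choose distinct $K_1,K_2,\ldots\in\mathcal L$ such that $K_i$ contains none of $Z(\mathcal A_1),\ldots,Z(\mathcal A_i)$. Along some subsequence, the characteristic functions of the $K_i$ converge pointwise to that of a set $K$.

Choose distinct $A_1,\ldots,A_t$ successively from the subsequence, so that $A_c$ agrees with $K$ on the finite set $\bigcup_{a<b<c}(A_a\cap A_b)$. Then $Z(\{A_1,\ldots,A_t\})\subseteq K$. Being finite, this set is contained in almost all members of the subsequence. This contradicts the choice of the $K_i$. ■

**Theorem 14.** *If $\mu\ge1$, then $\kappa(m,n,n')\ge\min(\mu,\ \mu+2-h)$.*

**Proof.** Let $\mathbf M$ be an $[m,n]\mathbf{MultEx}$-learner for $\mathcal L\in\mathbf{AlmDisj}$. We may assume that $\mathcal L$ is infinite. We repeatedly use the following fact:

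$(*)$ Two finite subclasses of $\mathcal L$ are disjoint if and only if their unions have finite intersection.

Let $u=n'+2(\mu+1)^{n'}+1$, and apply Proposition 13 with $t=du$. Call the resulting classes $\mathcal A_j$ *pools*, and put $Z_j=Z(\mathcal A_j)$. Let $\mathcal F$ be the finite class of members of $\mathcal L$ that contain no $Z_j$. Split each pool into $u$ disjoint subclasses of size $d$, called *supplements*. Grammars for the members of the pools, and the finite sets $Z_j$, are built into the new learner.

Let $T$ be a text for an $n'$-input $\mathcal S\subseteq\mathcal L$ with union $U$. A *report* consists of a supplement $\alpha$, a hypothesis, and an ordered list of $\mu$ distinct grammars from that hypothesis, subject to three conditions:

- (R1) No member of $\alpha$ is a subset of $U$.
- (R2) $\mathbf M$ converges to the hypothesis on $T$ interleaved with a fixed recursive text for $\bigcup\alpha$.
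- (R3) The sets $H_1,\ldots,H_\mu$ generated by the listed grammars have finite intersection with $\bigcup\alpha$.

These conditions are $\Sigma_2$. By $(*)$, (R1) says that $\alpha\cap\mathcal S=\emptyset$, so the hypothesis in (R2) is correct for $\mathcal S\cup\alpha$. Condition (R3) says that the listed groups avoid $\alpha$. At most $d$ of the at least $\mu+d$ groups meet $\alpha$. Hence every supplement disjoint from $\mathcal S$ has a report.

Let $H_0$ be the union of the sets generated by the unlisted grammars. A report induces a unique ordered partition $(G_0,\ldots,G_\mu)$ of $\mathcal S$, its *pattern*, such that
$$H_0=\bigcup G_0\cup\bigcup\alpha,\qquad H_a=\bigcup G_a\quad(1\le a\le\mu).$$
Only $G_0$ may be empty. By $(*)$, two reports with sets $H_a$ and $H'_a$ have the same pattern exactly when $H_a\cap H'_b$ is finite for all $a\ne b$. This condition is again $\Sigma_2$.

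The new learner searches in the limit for a *certificate* of one of the following two kinds, and outputs grammars for the sets that it yields.

**(C1)** A report with $G_0=\emptyset$, that is, with $H_0\cap U$ finite. It yields $H_1,\ldots,H_\mu$.

**(C2)** The following data:

- three reports with distinct supplements from one pool $\mathcal A_j$ and with the same pattern $(G_0,\ldots,G_\mu)$;
- a listed group $R$ of some report, with $Z_j\subseteq\bigcup R$;
- a set $J\subseteq\{1,\ldots,\mu\}$ with $|J|\le\max(1,h-1)$, such that $R\cap G_a=\emptyset$ for all $a\in\{1,\ldots,\mu\}-J$.

Let $H_0,H'_0,H''_0$ be the sets with index $0$ in the three reports. This certificate yields the sets $H_a$ for $a\in\{1,\ldots,\mu\}-J$, together with
$$K=(H_0\cap H'_0\cap H''_0)\cup\bigcup_{a\in J}H_a.$$

The group $R$ is specified by its listed grammar. By $(*)$ and the finiteness of $Z_j$, being a certificate is a $\Sigma_2$ condition.

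**Claim 15.** *Every certificate yields a correct hypothesis for $\mathcal S$ with at least $\min(\mu,\mu+2-h)$ groups.*

**Proof.** This is clear for (C1). For (C2), let $G=G_0\cup\bigcup_{a\in J}G_a$. Then $R\subseteq G$, so $G$ is non-empty and $Z_j\subseteq\bigcup G$. A number in the unions of all three supplements belongs to three members of the pool, and hence to $Z_j$. Therefore
$$\bigcup G\subseteq K\subseteq\bigcup G\cup Z_j=\bigcup G.$$
The number of groups is $\mu+1-|J|\ge\min(\mu,\mu+2-h)$. □

**Claim 16.** *Suppose some report has a listed group $R$ with $|R|\le h$ and $R\not\subseteq\mathcal F$. Then a certificate of kind* (C2) *exists.*

**Proof.** Choose $L\in R-\mathcal F$ and $j$ with $Z_j\subseteq L$. At most $n'$ supplements of $\mathcal A_j$ meet $\mathcal S$, so at least $2(\mu+1)^{n'}+1$ of them have reports. There are at most $(\mu+1)^{n'}$ patterns. Hence three of these supplements have reports with a common pattern $(G_0,\ldots,G_\mu)$.

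If $L\in G_0$, take $J=\{a\ge1\mid R\cap G_a\ne\emptyset\}$, which has at most $h-1$ elements. If $L\in G_a$ with $a\ge1$, replace $R$ by $G_a$ and take $J=\{a\}$. □

Finally, suppose $\mathcal S\subseteq\mathcal L-\mathcal F$. A report exists because $u>n'$. If its group $G_0$ is empty, it is a certificate. Otherwise one of its $\mu$ listed groups has at most $h$ members, and Claim 16 applies. The learner thus succeeds on $\mathcal L-\mathcal F$. ■

The same method settles the case in which no language may be removed.

**Theorem 17.** *Let $n'<n$. Then $\mathbf{AlmDisj}\cap[m,n]\mathbf{MultEx}\subseteq[m',n']\mathbf{MultEx}$ if and only if $m'=1$ or $n-m\le\min(1,n'-m')$.*

**Proof.** *Sufficiency.* A finite class in **AlmDisj** is in $[n',n']\mathbf{MultEx}$, since each member has an element belonging to no other member. For infinite classes, Theorems 4 and 5 cover $m=n$ and $m'=1$. By induction, it remains to pass from $[n-1,n]$ to $[n-2,n-1]$ for $n\ge3$. We use the proof of Theorem 14 with $d=1$, $\mu=n'-1$ and $h=1$, and allow two more kinds of certificate.

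**(C3)** An $n'$-input from $\mathcal F$ whose union $U_0$ equals $U$. It yields built-in grammars for its members, which are correct by $(*)$.

To see that this condition is $\Sigma_2$, let $\mathbf M'$ be a **TxtEx**-learner for the unions of $n'$-inputs, as given by Theorem 5. By the locking sequence lemma [1], there is a sequence $\sigma$ over $U_0\cup\{\#\}$ such that $\mathbf M'$ outputs one fixed grammar for $U_0$ on $\sigma$ and on all its extensions over $U_0\cup\{\#\}$. Build in such a $\sigma$ for each of the finitely many $U_0$. Then $U=U_0$ exactly when $\mathrm{content}(\sigma)\subseteq U$ and $\mathbf M'(\sigma T[t])=\mathbf M'(\sigma)$ for all $t$.

**(C4)** For each pool, three reports with distinct supplements from it, such that all these reports have the same pattern, $G_0\ne\emptyset$ and $G_0\cap\mathcal F=\emptyset$. It yields $H_1,\ldots,H_\mu$ and the intersection $K$ of all their sets $H_0$.

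For reports with a common pattern we have $\bigcup G_0\subseteq K\subseteq\bigcup G_0\cup\bigcap_jZ_j$. The two conditions on $G_0$ therefore say that $U\not\subseteq H_1\cup\cdots\cup H_\mu$ and that $K\cap\bigcup\mathcal F$ is finite. Both are $\Sigma_2$. They imply that $\bigcup G_0$ contains some $Z_j$. Hence $K=\bigcup G_0$, and the output is correct.

Suppose there is no certificate of kinds (C1)–(C3). Then the input contains some $L\notin\mathcal F$, and every pattern consists of $n'$ singletons. By Claim 16, every report has $G_0=\{L\}$. After reordering their lists, all reports have the same pattern. Each pool has at least three supplements with reports, so a certificate of kind (C4) exists.

*Necessity.* Let $m'\ge2$. If $n-m>n'-m'$, then $m'>\max(1,\mu)$, and (1) gives a separation. So suppose $n-m\ge2$. For numbers $w_e\in\{0,\ldots,n'-1\}$, put $c_e=\langle w_0,\ldots,w_{e-1}\rangle$. Consider the class of all languages
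$$
\begin{aligned}
E_i&=\{\langle1,i\rangle\}\cup\{\langle2,i,j\rangle\mid j\in N\}&&(1\le i<n'),\\
L_e&=\{\langle0,e,c_e,j\rangle\mid j\in N\}\cup\{\langle1,i\rangle\mid1\le i<n',\ i\ne w_e\}&&(e\in N).
\end{aligned}
$$
It belongs to **AlmDisj**. The union of the input $\{L_e,E_1,\ldots,E_{n'-1}\}$ does not depend on $w_e$. If a hypothesis with at least two groups is correct for $w_e=0$, then the group of $L_e$ omits some $E_i$, and the hypothesis is incorrect for $w_e=i$. As in Proposition 9(b), we can choose each $w_e$ to defeat $\mathbf M_e$. The class is then not in $[2,n']\mathbf{MultBc}$.

An $n$-input contains at least two languages $L_f,L_e$, where we take $e$ greatest. In the limit, a learner knows all input languages except $L_e$. It also knows $L_e\cup L_f$, except for the membership of $\langle1,w_f\rangle$. If a third input language contains this number, add that language to the group $\{L_e,L_f\}$. Otherwise the number belongs to $L_e\cup L_f$ exactly when it occurs in the text. Thus the class is in $[n-2,n]\mathbf{MultEx}\subseteq[m,n]\mathbf{MultEx}$. ■

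We next show that the loss of about $h$ groups in Theorem 14 is unavoidable. Intuitively, we arrange several partitions of a block so that any additional language makes one of them learnable. Without that language, the learner must merge many groups, whichever partition it tries.

**Definition 18.** Let $1\le\ell\le\mu$. A *$(\mu,\ell)$-system* on a finite set $P$ is a finite family of partitions
$$P=B^s\cup C^s_1\cup\cdots\cup C^s_\mu\qquad(s\in\Omega)$$
into non-empty sets, satisfying (S1) and (S2) below. We call $B^s$ a *base* and the sets $C^s_a$ the *$s$-lines*.

- (S1) Every point lies in $B^s$ for at least two values of $s$, and some point $z$ lies in all bases.
- (S2) For $s'\ne s$, every $s'$-line meets $B^s$. Moreover, $B^{s'}$ and every $s'$-line each meet at least $\ell$ of the $s$-lines.

By (S2), every line has at least $\ell+1$ points.

**Theorem 19.** *If there is a $(\mu,\ell)$-system on $n'$ points, then $\kappa(m,n,n')\le\mu+1-\ell$.*

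**Proof.** Let $\lambda_s(S)$ be the number of $s$-lines contained in $S$. Call $S\subseteq P$ *admissible* if one of the following holds:

- $z\notin S$, and $S$ contains a line;
- $z\in S$, and $|B^s-S|\le\lambda_s(S)$ for some $s$.

Every admissible set contains a line or a base. We define a scheme with positions $P$ and secrets $\Omega$.

*Private symbols.* For each non-empty inadmissible $S$ and each $v\in\Omega$, take a symbol $y_{S,v}$. Let $S^\circ=\{z\}$ if $z\in S$, and $S^\circ=S$ otherwise. Put
$$y_{S,v}\in V(p,w)\iff p\notin S\ \text{ or }\ (p\in S^\circ\text{ and }w=v).$$
Then $y_{S,v}\in V(S,w)$ exactly when $w=v$.

Now let $R$ be admissible. If $R\not\subseteq S$, then $V(R,w)$ always contains $y_{S,v}$. If $R\subseteq S$, then $z\in S-R$, since otherwise $S$ would be admissible. In that case $V(R,w)$ never contains $y_{S,v}$. We have shown:

**(A)** For admissible $S$, the set $V(S,w)\cap Y$ does not depend on $w$. For non-empty inadmissible $S$, it determines $w$.

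*Shared symbols.* For $s\in\Omega$, let $X_s$ consist of symbols $x_{s,J}$, where $J\subseteq\{1,\ldots,\mu\}$ and $|J|=\ell-1$. Let $X=\bigcup_sX_s$, and put
$$x_{s,J}\in V(p,w)\iff p\in\bigcup_{a\notin J}C^s_a\ \text{ or }\ (p\in B^s\text{ and }w\ne s).$$
This gives:

**(B)** If $S$ meets at least $\ell$ of the $s$-lines, then $X_s\subseteq V(S,w)$ for all $w$. If $S$ meets fewer, then $V(S,w)\cap X_s$ is independent of $w$ exactly when $S\cap B^s=\emptyset$.

For the second assertion, choose $J$ to include the indices of all $s$-lines that meet $S$. If $S$ meets $B^s$, then $x_{s,J}\in V(S,w)$ exactly when $w\ne s$.

By (A), (B) and (S2), the set $P$ and all lines are stable.

**Claim 20.** *A partition of $P$ into stable sets has at most $\mu+1-\ell$ parts.*

**Proof.** Let the parts be $S_0,\ldots,S_k$, with $z\in S_0$. By (A), all are admissible. So each of $S_1,\ldots,S_k$ contains a line, and we can fix $s$ with $|B^s-S_0|\le\lambda$, where $\lambda=\lambda_s(S_0)$. Call a line *foreign* if it is not an $s$-line.

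*Case 1: none of $S_1,\ldots,S_k$ contains a foreign line.* Each of them contains an $s$-line disjoint from $S_0$. Since $S_0$ is stable and meets $B^s$, it meets at least $\ell$ of the $s$-lines by (B). Hence $k\le\mu-\ell$.

*Case 2: one of $S_1,\ldots,S_k$ contains a foreign line $C$.* Every foreign line meets $B^s$. So at most $\lambda$ of these parts contain a foreign line. Each of the others contains an $s$-line that neither lies in $S_0$ nor meets $C$. There are $\lambda$ of the $s$-lines in $S_0$, and at least $\ell$ further $s$-lines meet $C$. Hence $k\le\lambda+(\mu-\lambda-\ell)=\mu-\ell$. □

**Claim 21.** *Every $n$-input from any instance has a partition into at least $\mu+d$ determined groups.*

**Proof.** Let $I$ be the set of positions in the greatest block of the input. Put $Q=P-I$ and $t=|Q|$. There are $d+t\ge1$ lower languages.

*Case 1: $I$ is inadmissible.* By (A), only one secret is possible. So all $n$ singletons are determined.

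*Case 2: $I$ is admissible and $t\le\mu$.* Take a lower language $A$, with position $p$ and secret $v$. By (S1), there is $s\ne v$ with $p\in B^s$. Then $A$ contains all symbols of $X_s$.

Select exactly $t$ of the $s$-lines, including all that meet $Q$. Let $R$ be the union of $B^s$ and the selected lines, with $Q$ removed. At most $t-|Q\cap B^s|$ selected lines meet $Q$, so
$$\lambda_s(R)\ge|Q\cap B^s|=|B^s-R|.$$
Thus $R$ is admissible: this is immediate if $z\in R$, and if $z\notin R$ then $\lambda_s(R)\ge1$. The inequality also shows that $R$ contains $B^s$ or an $s$-line. By (S2) and (B), $V(R,w)$ always contains $X_{s'}$ for every $s'\ne s$. Together with (A), this shows that the group formed by $R$ and $A$ is determined.

The $\mu-t$ unselected $s$-lines are stable subsets of $I$. Leaving the other lower languages as singletons, we obtain
$$1+(\mu-t)+(d+t-1)=\mu+d$$
determined groups.

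*Case 3: $I$ is admissible and $t>\mu$.* For some $s$, the set $I$ contains $B^s$ or an $s$-line. By (A), (B) and (S2), the set $V(I,w)-X_s$ does not depend on $w$. Let $b$ be the number of $s$-lines that meet $I$. If $b\ge\ell$, then $I$ is stable, and $I$ and the lower languages give $1+d+t>\mu+d$ groups.

Suppose $b<\ell$. For each $s$-line missed by $I$, add to $I$ one lower language with a position on that line, if there is one. Also add one lower language containing all of $X_s$, if there is one.

Languages with positions on the same $s$-line contain the same symbols of $X_s$. A language with a position in $B^s$ contains all of these symbols or none. So, under every secret, the enlarged group contains exactly those symbols of $X_s$ that occur in the whole input. These are recorded in the view, and the group is therefore determined.

We added at most $\mu-b+1$ languages. Also $t\ge(\mu-b)(\ell+1)$, since $Q$ contains $\mu-b$ of the $s$-lines. With the remaining lower languages as singletons, the number of groups is at least
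$$d+t-(\mu-b)\ \ge\ d+(\mu-b)\ell\ \ge\ d+(\mu-\ell+1)\ell\ \ge\ d+\mu.\qquad\square$$

Since $m=\mu+d$, the two claims and Proposition 9 prove the theorem. ■

It remains to supply systems. We take them from affine geometry.

**Corollary 22.** *Let $\mu\ge1$, and write $\kappa=\kappa(m,n,n')$.*

(a) *If $n'\le3\mu$, then $\kappa=\mu$.*

(b) *Suppose $h\ge2$, and either $\mu$ is a prime with $\mu\ge h$, or $\mu>(h-1)^2$. Then*
$$\mu+2-h\le\kappa\le\mu+5-h.$$

(c) *If $\mu\ge2$ and $n'\le\mu(\mu+1)$, then $\kappa\ge2$. If $n'\ge q^2$ for a prime $q\ge\mu+3$, then $\kappa=1$.*

(d) *As $\mu\to\infty$, we have $\kappa=\max(0,\mu-n'/\mu)+o(\mu)$, uniformly in $n'$ and $d$.*

**Proof.** Part (a) and all lower bounds follow from (1) and Theorem 14.

(b) For $h<5$, the upper bound follows from (1). Now let $g\ge5$ be any integer such that $\mu g<n'$ and $\mu$ divides no product $ij$ with $0<i,j<g$. In particular, $g\le\mu$. Let $\Omega=\{0,\ldots,g-1\}$, and let $P$ consist of $\mathbb Z_\mu\times\Omega$ and a non-empty set $P_0$ of $n'-\mu g$ further points. With $D_s=\{s,(s+1)\bmod g\}$, put
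$$B^s=P_0\cup(\mathbb Z_\mu\times D_s),\qquad C^s_a=\{(a+sy,\,y)\mid y\in\Omega-D_s\}\quad(a\in\mathbb Z_\mu).$$
Condition (S1) is clear.

For $s\ne s'$, neither of $D_s,D_{s'}$ contains the other. So every $s'$-line meets $B^s$, and $B^{s'}$ meets every $s$-line. For each $y\notin D_s\cup D_{s'}$, the line $C^{s'}_a$ meets $C^s_{a+(s'-s)y}$. By the divisibility assumption, these are at least $g-4$ distinct lines. We thus have a $(\mu,g-4)$-system, and Theorem 19 gives
$$\kappa\le\mu+5-g.\tag{2}$$
Under the assumptions of (b), with $h\ge5$, we may take $g=h$.

(c) Let $P$ consist of the affine plane $\mathbb Z_q^2$ and $n'-q^2$ further points. Let $\Omega$ be the set of directions of the plane, and fix three non-collinear points. In each direction choose $\mu$ lines avoiding these three points, and let the base be the rest of $P$.

The three fixed points and the further points lie in all bases. Any other point is joined to the three fixed points in at least two directions, so (S1) holds. Every base contains a full line of its direction, and any two lines of different directions meet. Hence (S2) holds with $\ell=\mu$, and Theorem 19 gives $\kappa=1$.

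(d) Let $q$ be the least prime with $q\ge\mu$. By the prime number theorem, $q=\mu+o(\mu)$. Put $g=\min(q,\lfloor(n'-1)/q\rfloor)$. Then $g=\min(\mu,n'/\mu)+o(\mu)$, uniformly in $n'$.

By definition, $\kappa$ is non-decreasing in its first argument. If $g\ge5$, then (2), with $q$ in place of $\mu$, gives
$$\kappa\le\kappa(q+d,n,n')\le q+5-g.$$
If $g<5$, the bound $\kappa\le q+5-g$ follows from (1). This proves the upper estimate. ■

## 5. Conclusions

We have determined all inclusions between the criteria of [4] for arbitrary classes and for classes with finite intersections. The rule that the difference $n-m$ carries over to smaller inputs depends on disjointness. Even for infinite languages with finite intersections, and even after finitely many languages are removed, a learner may lose about $n'/\mu$ of the $\mu$ groups that the rule predicts. The guarantee of two groups disappears at $n'=(1+o(1))\mu^2$.

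Some finer questions about **AlmDisj** remain open. The simulations in Section 4 use syntactic convergence and place no bound on the size of the groups. We do not know whether they have behaviourally correct analogues, although all separations in that section hold against behaviourally correct learners. We also do not know the exact value of $\kappa$ between the bounds of Corollary 22.
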